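\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Le}{\mathcal{L}_\varepsilon}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Stochastic Amplitude Flow for phase retrieval:\\ convergence from two supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Melnyk's convergence guarantees for Stochastic Amplitude Flow (SAF) with an arbitrary measurement matrix. The amplitude-based loss is a squared distance, and expanding the square shows that the rescaled loss is a nonnegative supermartingale. This yields convergence of the loss and the rates. For the smoothed loss $\Le$, adding a small multiple of $(1+\norm{\nabla\Le}^2)^{1/2}$ preserves the supermartingale property, which forces the gradient to vanish almost surely. Beyond basic calculus and probability, we use only that nonnegative supermartingales converge. Three of the original conditions on the step sizes are not needed.
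\end{abstract}

\section{Introduction}

Ptychography reconstructs a specimen from diffraction patterns of its overlapping parts. Since the detector records only intensities, this is an instance of phase retrieval, in which $x\in\bb C^d$ is sought from
\[
y_j=|(Ax)_j|^2+n_j,\quad j=1,\ldots,m,
\]
with a known matrix $A\in\bb C^{m\times d}$ and noise $n$. Amplitude Flow \cite{Wang,Xu} fits $|Az|$ to $\sqrt y$ by gradient descent. Stochastic Amplitude Flow (SAF) does the same with a few randomly chosen blocks of rows in each step.

Melnyk \cite{Melnyk} proved that SAF converges for every $A$ and every starting point, and applied this to the Kaczmarz method and to Ptychographic Iterative Engine (PIE). The main result is stated in three parts, \cite[Theorems 3.5, 3.7 and 3.9]{Melnyk}. For decaying step sizes, the loss converges and the smallest gradient seen so far vanishes at an explicit rate, both almost surely and in expectation. If the loss is smoothed, the whole sequence of gradients vanishes almost surely.

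The proof in \cite{Melnyk} begins with the Wirtinger Hessian computed in \cite{Xu}. It then uses the second moment bound of \cite{Khaled}, the Robbins--Siegmund theorem \cite{RS} and an averaging lemma of \cite{Liu}. The most delicate part is the passage from $\liminf$ to $\lim$ for the gradient. There, one shows that the accumulated noise is a convergent vector-valued martingale, compares gradients at distant times, and excludes oscillations by a lemma of Orabona \cite{Orabona}, who simplified the analysis of \cite{BT}. The general theorem of Li and Milzarek \cite{LM} follows the same plan, and the lemma is still used in recent work \cite{ML}.

An older approach, and the closest to ours, is due to Bottou \cite{Bottou}. He applies a quasi-martingale argument first to the loss and then to the squared norm of its gradient, after a separate proof that the iterates stay bounded. A version in expectation \cite[Corollary 4.12]{BCN} assumes instead that the squared norm of the gradient has a Lipschitz derivative. This assumption fails for the amplitude-based loss, see Remark~\ref{rem: root}.

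Our contribution is a proof of all three parts in which every estimate for the iterates concerns a single step. The main observation is that Bottou's function should be replaced by $(1+\norm{\nabla\Le}^2)^{1/2}$. The expected increase of this function is at most a constant times the expected decrease of the rescaled loss, wherever the iterate is. Hence we need no noise martingale, no argument against oscillations and no bound on the iterates. In addition, the Hessian of the loss and the limit $\varepsilon\to0$ are replaced by the expansion of a square, and the averaging lemma by a tail estimate. The argument uses that the smoothed loss has bounded third derivatives. This is no restriction for SAF, but we do not reprove the results of \cite{Orabona,BT,LM} for general functions with Lipschitz gradients.

Section~\ref{sec: AF} introduces the loss and two lemmas about it. Section~\ref{sec: SAF} contains the main theorem, its companion for constant step sizes, and the two applications. The proofs are collected in Section~\ref{sec: proofs}, and a short conclusion follows.

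\subsection{Notation}

We write $[a]=\{1,\ldots,a\}$ and $\langle u,v\rangle=\sum_j u_j\bar v_j$. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. Scalar functions act on vectors entrywise, and $\circ$ is the entrywise product. Smoothness and the derivative $Df(z)$ are meant in the real sense, with $\bb C^d$ identified with $\bb R^{2d}$. A minimum over $t<T$ runs over $t=0,\ldots,T-1$, and a.s.\ means almost surely.

\section{Amplitude Flow}\label{sec: AF}

Fix a smoothing parameter $\varepsilon\ge0$. As in \cite{Melnyk}, the data are such that $b:=\sqrt{y+\varepsilon}\in[0,\infty)^m$ is defined. The loss and its (generalized) Wirtinger gradient are
\begin{equation}\label{eq: loss}
\Le(z)=\sum_{j\in[m]}\Big(\sqrt{|(Az)_j|^2+\varepsilon}-b_j\Big)^2,
\qquad
\nabla\Le(z)=A^*\big(Az-b\circ\sigma(Az)\big),
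\end{equation}
where $\sigma(u)=u/\sqrt{|u|^2+\varepsilon}$ for $u\ne0$ and $\sigma(0)=0$. For $\varepsilon=0$ we write $\sigma=\sgn$, and the second formula is the definition of the gradient. Let $\Le^{\inf}:=\inf_z\Le(z)\ge0$.

Amplitude Flow is the iteration $z^{t+1}=z^t-\mu_t\nabla\Le(z^t)$. Its analysis in \cite{Xu} is based on the following inequality, which we prove directly.

\begin{lemma}[Descent lemma]\label{l: descent}
Let $\varepsilon\ge0$. For all $z,v\in\bb C^d$,
\begin{equation}\label{eq: descent}
\Le(z+v)\le\Le(z)+2\RE\langle\nabla\Le(z),v\rangle+\norm{A}^2\norm{v}^2.
\end{equation}
Consequently,
\begin{equation}\label{eq: self bound}
\norm{\nabla\Le(z)}^2\le\norm{A}^2\big(\Le(z)-\Le^{\inf}\big).
\end{equation}
\end{lemma}

The second lemma is a similar inequality for the size of the gradient. Its linear term is small where the gradient is small.

\begin{lemma}\label{l: h}
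Let $\varepsilon>0$ and $h(z):=\sqrt{1+\norm{\nabla\Le(z)}^2}$. There is a constant $M$ such that for all $z,v\in\bb C^d$,
\[
h(z+v)\le h(z)+Dh(z)v+M^2\norm{v}^2
\quad\text{and}\quad
|Dh(z)v|\le M\norm{\nabla\Le(z)}\,\norm{v}.
\]
\end{lemma}

\section{Stochastic Amplitude Flow}\label{sec: SAF}

Split $A$ into row blocks $A_1,\ldots,A_R$ and $y$ into the matching parts $y^1,\ldots,y^R$. Let $\Loss_{\varepsilon,r}$ be the loss \eqref{eq: loss} of the pair $A_r,y^r$, so that losses and gradients of the blocks add up to $\Le$ and $\nabla\Le$. Given a batch size $K\ge1$ and a probability vector $p$ on $[R]$ with positive entries, draw $r_1,\ldots,r_K$ independently from $p$ and set
\begin{equation}\label{eq: g}
g_\varepsilon(z)=\frac1K\sum_{k\in[K]}\frac1{p_{r_k}}\nabla\Loss_{\varepsilon,r_k}(z).
\end{equation}
For a fixed starting point $z^0\in\bb C^d$ and deterministic step sizes $\mu_t>0$, the algorithm is
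\begin{equation}\label{eq: SAF}\tag{SAF}
z^{t+1}=z^t-\mu_t\,g_\varepsilon(z^t),\quad t\ge0,
\end{equation}
with new independent indices in each step. We abbreviate
\[
L_t:=\Le(z^t),\qquad G_t:=\norm{\nabla\Le(z^t)},\qquad S_T:=\sum_{t=0}^{T-1}\mu_t.
\]

\begin{theorem}[{Main theorem; \cite[Theorems 3.5, 3.7, 3.9 and Corollary 3.8]{Melnyk}}]\label{thm: main}
Let $\varepsilon\ge0$, let $A$ and $z^0$ be arbitrary, and suppose that
\begin{equation}\label{eq: steps}
\sum_{t=0}^\infty\mu_t=\infty,\qquad\sum_{t=0}^\infty\mu_t^2<\infty.
\end{equation}
Then the iterates of \eqref{eq: SAF} have the following properties.
\begin{enumerate}
\item[(a)] The sequence $L_t$ has a finite limit a.s., and $\E L_t$ has a finite limit. The random variable $C^2:=\sum_{t\ge0}\mu_tG_t^2$ satisfies $c^2:=\E C^2<\infty$, so it is finite a.s.
\item[(b)] For all $T\ge1$,
\[
\min_{t<T}G_t\le C\,S_T^{-1/2},
\qquad
\min_{t<T}\E G_t\le\min_{t<T}(\E G_t^2)^{1/2}\le c\,S_T^{-1/2}.
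\]
All three minima are $o(S_T^{-1/2})$ as $T\to\infty$, the first one a.s. Moreover, $\liminf_{t\to\infty}G_t=0$ a.s.
\item[(c)] If $\varepsilon>0$, then $G_t\to0$ a.s.
\end{enumerate}
\end{theorem}

The statements in \cite{Melnyk} also require $(1-1/K)\norm{A}^2\mu_t\le1$. For the little-$o$ rates they further require that $\mu_t$ decreases and that $\sum_{t\ge1}\mu_t/S_t=\infty$. None of these conditions is used here.

For $\mu_t=\mu(1+t)^{-1/2-\theta}$ with $\mu>0$ and $0<\theta<1/2$, condition \eqref{eq: steps} holds and
\begin{equation}\label{eq: polynomial}
S_T\ge\mu\int_0^T(1+s)^{-1/2-\theta}\,ds=\mu\,\frac{(1+T)^{1/2-\theta}-1}{1/2-\theta}.
\end{equation}
Substituting this into (b) gives \cite[Corollary 3.6]{Melnyk}.

There is also a result for a constant step size and finitely many iterations. It is independent of Theorem~\ref{thm: main} and involves the constants
\[
\alpha=\frac1K\max_{r\in[R]}\frac{\norm{A_r}^2}{p_r},\qquad
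\beta=1-\frac1K,\qquad
\delta=\alpha\Big[\Le^{\inf}-\sum_{r\in[R]}\Loss_{\varepsilon,r}^{\inf}\Big]\ge0.
\]

\begin{theorem}[{\cite[Theorem 3.3]{Melnyk}, after \cite{Khaled}}]\label{thm: constant}
Let $\varepsilon\ge0$, $\gamma>0$, $T\ge1$, $\mu_t=\mu$ and $\Delta_0:=\Le(z^0)-\Le^{\inf}$. With the convention $1/0=\infty$, assume that
\begin{equation}\label{eq: constant}
T\ge\frac{4\Delta_0}{\gamma^2\mu},
\qquad
\mu\le\min\Big\{\frac1{\sqrt{\alpha T}\norm{A}},\ \frac1{\beta\norm{A}^2},\ \frac{\gamma^2}{2\delta\norm{A}^2}\Big\}.
\end{equation}
Then $\min_{t<T}\E G_t\le\gamma$. If $\mu$ equals the minimum in \eqref{eq: constant}, the condition on $T$ becomes
\begin{equation}\label{eq: T}
T\ge\max\Big\{\frac{16\alpha\norm{A}^2\Delta_0^2}{\gamma^4},\ \frac{4\beta\norm{A}^2\Delta_0}{\gamma^2},\ \frac{8\delta\norm{A}^2\Delta_0}{\gamma^4}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
In \cite{Melnyk} the last denominator in \eqref{eq: T} reads $\gamma^2$, which is a misprint. Indeed, take $A=(1,1)^T$, $y=(0,4)^T$, $\varepsilon=0$, $K=1$, $p=(\frac12,\frac12)$, $z^0=1.1$ and $\gamma=0.1$. Then $\alpha=2$, $\beta=0$, $\delta=4$ and $\Delta_0=0.02$, so the printed version allows $T=256$ with $\mu=1/1600$. The iterates stay positive, hence $\nabla\Loss_0(z^t)=2(z^t-1)$. This has mean $0.2(1-2\mu)^t\ge0.136>\gamma$ for all $t<T$.
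\end{remark}

\subsection{The Kaczmarz method}

Let $\varepsilon=0$ and let each block $A_r$ be a single nonzero row. The Kaczmarz method \cite{Wei} with relaxation parameters $\lambda_t>0$ draws $r$ with probability $p_r=\norm{A_r}^2/\norm{A}_F^2$, independently in each step, and sets
\begin{equation}\label{eq: Kaczmarz}
z^{t+1}=z^t+\frac{\lambda_t}{\norm{A_r}^2}A_r^*\big[\sqrt{y_r}\,\sgn(A_rz^t)-A_rz^t\big].
\end{equation}
For $\lambda_t=1$, \cite[Corollary 3.11]{Melnyk} bounds $\min_{t<T}\E G_t$ by $4\norm{A}\sqrt{\Loss_0(z^0)}$. By \eqref{eq: self bound}, $G_0$ already satisfies this bound. Decaying parameters are covered by Corollary~\ref{cor: applications} below.

\subsection{STFT phase retrieval and Ptychographic Iterative Engine}

In ptychography, $A$ is a subsampled short-time Fourier transform (STFT). Its blocks are $A_r=F\diag(w^r)$, where $w^r$ is a circular shift of a window $w\ne0$ and $F$ is the discrete Fourier matrix with $F^{-1}=F^*/d$. Again let $\varepsilon=0$. We consider PIE \cite{Rodenburg} with $r\in[R]$ drawn uniformly and independently in each step,
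\begin{equation}\label{eq: PIE}
z^{t+1}=z^t+\frac{\lambda_t}{\norm{w}_\infty^2}\,\overline{w^r}\circ\Big(F^{-1}\big[\sqrt{y^r}\circ\sgn(A_rz^t)\big]-w^r\circ z^t\Big).
\end{equation}

\begin{corollary}\label{cor: applications}
Let $\lambda_t=\lambda(1+t)^{-1/2-\theta}$ with $\lambda>0$ and $0<\theta<1/2$. For both \eqref{eq: Kaczmarz} and \eqref{eq: PIE}, almost surely $\Loss_0(z^t)$ converges and
\[
\min_{t<T}\norm{\nabla\Loss_0(z^t)}^2=o\big(T^{-(1/2-\theta)}\big),\quad T\to\infty.
\]
\end{corollary}

In \cite[Corollary 3.13]{Melnyk} the rate for PIE is printed without the square on the norm. The proof given there yields the form above, which is the one we claim.

\section{Proofs}\label{sec: proofs}

\subsection{Proofs of the two lemmas}

For $\varepsilon=0$, it is well known that freezing the current phases gives a quadratic upper bound for the loss, see \cite{Fienup,Qiu} and \cite[Proposition 3.1]{Zhang}. With one extra coordinate, the same idea covers the smoothing and the convention $\sgn(0)=0$.

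\begin{proof}[Proof of Lemma~\ref{l: descent}]
The $j$-th summand of $\Le(z)$ is the squared distance from $q_j=((Az)_j,\sqrt\varepsilon)\in\bb C^2$ to the sphere of radius $b_j$ around the origin. A nearest point is $\pi_j=b_jq_j/\norm{q_j}$ if $q_j\ne0$, and $\pi_j=(0,b_j)$ if $q_j=0$. In both cases, the first coordinate of $q_j-\pi_j$ is the $j$-th entry of $\rho:=Az-b\circ\sigma(Az)$. Using the same points $\pi_j$ for $z+v$ gives
\[
\Le(z+v)\le\sum_{j\in[m]}\norm{q_j-\pi_j+((Av)_j,0)}^2
=\Le(z)+2\RE\langle\rho,Av\rangle+\norm{Av}^2.
\]
Since $A^*\rho=\nabla\Le(z)$, this implies \eqref{eq: descent}. The choice $v=-\nabla\Le(z)/\norm{A}^2$ gives \eqref{eq: self bound}, which is trivial if $A=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l: h}]
The map $q\mapsto q/\norm{q}$ is smooth on $\bb C^2\setminus\{0\}$. Its $k$-th derivative is homogeneous of degree $-k$, hence bounded on $\{\norm{q}\ge\sqrt\varepsilon\}$. As $\sigma(u)$ is the first coordinate of this map at $(u,\sqrt\varepsilon)$, the first and second derivatives of $\sigma$ are bounded. By \eqref{eq: loss}, those of $\nabla\Le$ are bounded too, say by $M\ge1$.

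Put $\phi(s)=\nabla\Le(z+sv)$ and $\eta(s)=h(z+sv)$ for $s\in\bb R$, so that $\norm{\phi'}\le M\norm{v}$ and $\norm{\phi''}\le M\norm{v}^2$. Differentiating $\eta^2=1+\norm{\phi}^2$ twice gives
\[
\eta\eta'=\RE\langle\phi,\phi'\rangle,
\qquad
\eta\eta''=\norm{\phi'}^2+\RE\langle\phi,\phi''\rangle-(\eta')^2.
\]
Since $\eta\ge1$ and $\eta\ge\norm{\phi}$, we obtain $|\eta'|\le M\norm{\phi}\norm{v}$ and $\eta''\le\norm{\phi'}^2+\norm{\phi''}\le2M^2\norm{v}^2$. Taylor's formula for $\eta$ on $[0,1]$ completes the proof.
\end{proof}

\subsection{Proof of the main theorem}

Let $\E_t$ be the expectation conditional on the indices drawn in steps $0,\ldots,t-1$. These determine $z^t$, which takes finitely many values, so every function of $z^t$ is integrable. We use Doob's theorem \cite[Theorem 4.2.12]{Durrett} in the following form: \emph{if $Y_t\ge0$ is a function of these indices and $\E_tY_{t+1}\le Y_t$ for all $t$, then $Y_t$ has a finite limit a.s.}

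The weights $\omega_t$ in part (a) are the standard normalization from \cite{RS}, and bounding the stochastic gradient by the loss is also standard, see \cite[Lemma 1]{Patel}. The tail estimate in part (b) is the classical proof of Olivier's theorem on monotone series; see \cite{CM} for stochastic extensions of that theorem.

\begin{proof}[Proof of Theorem~\ref{thm: main}]
By \eqref{eq: self bound} for a block, $\norm{\nabla\Loss_{\varepsilon,r}}^2\le\norm{A_r}^2\Loss_{\varepsilon,r}\le\norm{A}^2\Le$. Thus, with $\kappa:=\norm{A}^2/\min_rp_r^2$, definition \eqref{eq: g} shows that the step $v^t:=z^{t+1}-z^t$ satisfies
\begin{equation}\label{eq: increment}
\E_tv^t=-\mu_t\nabla\Le(z^t),\qquad\norm{v^t}^2\le\kappa\mu_t^2L_t.
\end{equation}

(a) Let $X_t:=\mu_tG_t^2+\mu_t^2L_t\ge0$ and $a:=1+\kappa\norm{A}^2$. By \eqref{eq: descent} and \eqref{eq: increment},
\[
\E_tL_{t+1}\le L_t-2\mu_tG_t^2+\kappa\norm{A}^2\mu_t^2L_t\le(1+a\mu_t^2)L_t-X_t.
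\]
Since $\sum_t\mu_t^2<\infty$, the products $\omega_t:=\prod_{s\ge t}(1+a\mu_s^2)$ are finite and decrease to $1$. Multiplying by $\omega_{t+1}\ge1$, we find that $V_t:=\omega_tL_t\ge0$ satisfies
\begin{equation}\label{eq: first}
\E_tV_{t+1}\le V_t-X_t.
\end{equation}
Hence $V_t$ converges a.s.\ by Doob's theorem, and $\E V_t$ converges by monotonicity. As $\omega_t\to1$, the same holds for $L_t$ and $\E L_t$. Taking expectations in \eqref{eq: first} and summing gives $c^2\le\sum_t\E X_t\le V_0<\infty$.

(b) Let $x_t\ge0$ be numbers with $\sum_t\mu_tx_t<\infty$. Since $S_T\to\infty$, we have $\liminf_tx_t=0$. For $0\le s<T$, with $S_0=0$,
\[
(S_T-S_s)\min_{t<T}x_t\le\sum_{t\ge s}\mu_tx_t.
\]
The case $s=0$ bounds $S_T\min_{t<T}x_t$ by the full sum. For fixed $s$ we have $S_s/S_T\to0$, so $\limsup_T\,(S_T\min_{t<T}x_t)$ is at most the tail on the right. As $s$ is arbitrary, this upper limit is zero. Now apply these facts to $x_t=G_t^2$ on the event $C<\infty$ and to $x_t=\E G_t^2$, and note that $(\E G_t)^2\le\E G_t^2$.

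(c) By Lemma~\ref{l: h} and \eqref{eq: increment}, with $B:=\max\{M,\kappa M^2\}$,
\[
\E_th(z^{t+1})\le h(z^t)-\mu_t\,Dh(z^t)\nabla\Le(z^t)+\kappa M^2\mu_t^2L_t\le h(z^t)+BX_t.
\]
Adding $B$ times \eqref{eq: first} shows that $h(z^t)+BV_t$ is a nonnegative supermartingale, so it converges a.s. Since $V_t$ converges a.s., so does $h(z^t)=\sqrt{1+G_t^2}$. Therefore $G_t$ has a limit a.s., and by (b) this limit is zero.
\end{proof}

\begin{remark}\label{rem: root}
The square root in Lemma~\ref{l: h} cannot be omitted. Take $\varepsilon>0$, $y_1\ge0$ and $A=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. For real $u=Az$ and $\rho_j=u_j-b_j\sigma(u_j)$ we have $\norm{\nabla\Le}^2=(\rho_1+\rho_2)^2+\rho_2^2$. Its second derivative in $u_1$ is $2(\rho_1')^2+2(\rho_1+\rho_2)\rho_1''$. For fixed $u_1>0$ we have $\rho_1''>0$, so this tends to $+\infty$ as $u_2\to\infty$.
\end{remark}

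\subsection{Proof for constant step sizes}

The one-step inequality below is that of \cite{Khaled,Melnyk}. An induction replaces their weighted geometric sums.

\begin{proof}[Proof of Theorem~\ref{thm: constant}]
The vector \eqref{eq: g} is an average of $K$ independent vectors with mean $\nabla\Le(z)$. Expanding its squared norm and applying \eqref{eq: self bound} to each block gives
\begin{align*}
\E\norm{g_\varepsilon(z)}^2
&=\beta\norm{\nabla\Le(z)}^2+\sum_{r\in[R]}\frac{\norm{\nabla\Loss_{\varepsilon,r}(z)}^2}{Kp_r}\\
&\le\beta\norm{\nabla\Le(z)}^2+\alpha\big(\Le(z)-\Le^{\inf}\big)+\delta.
\end{align*}
Let $\Delta_t:=\E L_t-\Le^{\inf}\ge0$. By \eqref{eq: descent} and the three bounds on $\mu$ in \eqref{eq: constant},
\begin{align*}
\Delta_{t+1}-\Delta_t
&\le-2\mu\,\E G_t^2+\norm{A}^2\mu^2\big(\beta\,\E G_t^2+\alpha\Delta_t+\delta\big)\\
&\le-\mu\,\E G_t^2+\Delta_t/T+\mu\gamma^2/2.
\end{align*}
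Suppose that $\E G_t^2>\gamma^2$ for all $t<T$. Since $\mu\gamma^2/2\ge2\Delta_0/T$, we get $\Delta_{t+1}-\Delta_t<(\Delta_t-2\Delta_0)/T$. By induction, $\Delta_t\le\Delta_0$ and $\Delta_{t+1}<\Delta_t-\Delta_0/T$ for all $t<T$. Then $\Delta_T<0$, which is impossible. Hence $(\E G_t)^2\le\E G_t^2\le\gamma^2$ for some $t<T$. Finally, inserting each of the three values of $\mu$ into $T\ge4\Delta_0/(\gamma^2\mu)$ and solving for $T$ gives \eqref{eq: T}.
\end{proof}

\subsection{Proof for the Kaczmarz method and PIE}

\begin{proof}[Proof of Corollary~\ref{cor: applications}]
We identify both methods with SAF, as in \cite{Melnyk}. By \eqref{eq: loss} and $F^{-1}=F^*/d$, the steps in \eqref{eq: Kaczmarz} and \eqref{eq: PIE} are
\[
-\frac{\lambda_t}{\norm{A_r}^2}\nabla\Loss_{0,r}(z^t)
\qquad\text{and}\qquad
-\frac{\lambda_t}{d\norm{w}_\infty^2}\nabla\Loss_{0,r}(z^t).
\]
These are steps of \eqref{eq: SAF} with $K=1$, $\varepsilon=0$, and $\mu_t=\lambda_t/\norm{A}_F^2$ or $\mu_t=\lambda_t/(dR\norm{w}_\infty^2)$, respectively. The claim follows from parts (a) and (b) of Theorem~\ref{thm: main} together with \eqref{eq: polynomial}.
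\end{proof}

\section{Conclusions}

The convergence theory of Stochastic Amplitude Flow with decaying step sizes follows from two nonnegative supermartingales, $V_t$ and $h(z^t)+BV_t$. The sampling scheme enters only through \eqref{eq: increment}, so Theorem~\ref{thm: main} holds for any scheme with these two properties, for instance uniformly drawn batches without replacement. For $\varepsilon=0$ the function $h$ can be discontinuous and, like \cite{Melnyk}, we make no claim that the whole sequence of gradients vanishes.

\begin{thebibliography}{99}
\small

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.} 10 (2000), 627--642.

\bibitem{Bottou} L.~Bottou. Online algorithms and stochastic approximations. In D.~Saad (ed.), \emph{Online Learning and Neural Networks}, Cambridge University Press, 1998.

\bibitem{BCN} L.~Bottou, F.~E. Curtis and J.~Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Rev.} 60 (2018), 223--311.

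\bibitem{CM} P.~L. Combettes and J.~I. Madariaga. Almost supermartingale extensions of Olivier's theorem. arXiv:2607.02489, 2026.

\bibitem{Durrett} R.~Durrett. \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.

\bibitem{Fienup} J.~R. Fienup. Phase retrieval algorithms: a comparison. \emph{Appl. Opt.} 21 (1982), 2758--2769.

\bibitem{Khaled} A.~Khaled and P.~Richt\'arik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.

\bibitem{LM} X.~Li and A.~Milzarek. A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907, 2022.

\bibitem{Liu} J.~Liu and Y.~Yuan. On almost sure convergence rates of stochastic gradient methods. arXiv:2202.04295, 2022.

\bibitem{Melnyk} O.~Melnyk. Stochastic Amplitude Flow for phase retrieval, its convergence and doppelg\"angers. arXiv:2212.04916, 2022.

\bibitem{ML} A.~Mukherjee and J.~Liu. Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise. arXiv:2609.12119, 2026.

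\bibitem{Orabona} F.~Orabona. Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com, 2020.

\bibitem{Patel} V.~Patel. Stopping criteria for, and strong convergence of, stochastic gradient descent on Bottou--Curtis--Nocedal functions. arXiv:2004.00475, 2020.

\bibitem{Qiu} T.~Qiu and D.~P. Palomar. Undersampled phase retrieval via majorization-minimization. arXiv:1609.02842, 2016.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

\bibitem{Rodenburg} J.~M. Rodenburg and H.~M.~L. Faulkner. A phase retrieval algorithm for shifting illumination. \emph{Appl. Phys. Lett.} 85 (2004), 4795--4797.

\bibitem{Wang} G.~Wang, G.~B. Giannakis and Y.~C. Eldar. Solving systems of random quadratic equations via truncated amplitude flow. \emph{IEEE Trans. Inform. Theory} 64 (2018), 773--794.

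\bibitem{Wei} K.~Wei. Solving systems of phaseless equations via Kaczmarz methods: a proof of concept study. \emph{Inverse Problems} 31 (2015), 125008.

\bibitem{Xu} R.~Xu, M.~Soltanolkotabi, J.~P. Haldar, W.~Unglaub, J.~Zusman, A.~F.~J. Levi and R.~M. Leahy. Accelerated Wirtinger Flow: a fast algorithm for ptychography. arXiv:1806.05546, 2018.

\bibitem{Zhang} B.~Zhang, Q.~Li and Z.~W. Di. MAGPIE: multilevel-adaptive-guided solver for ptychographic phase retrieval. arXiv:2504.10118, 2025.

\end{thebibliography}

\end{document}
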